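\documentclass{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\dn}{{\downarrow_{\R}}}

\title{On the Function-Free Theories That Can Be Saturated
with an Atom Rewriting System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Chevalier and Kourjieh saturate a set of clauses while building a rewriting
system on atoms that bounds all proofs. We ask which theories can be saturated
in their sense when the ordering, the axioms, and any auxiliary predicate and
function symbols may be chosen freely. We answer this for finite function-free
Horn theories in which each head has either no repeated variable or only one
variable, a condition that always holds in arity at most two. Such a theory has
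a finite saturated conservative extension exactly when its ground
satisfiability problem is definable in guarded monotone SNP, and exactly when
its recursion can be rewritten into frontier-guarded Datalog. Definability in
guarded monotone SNP is necessary for every theory. We show that it is not
sufficient for a non-Horn theory with one predicate that queries may not
mention. We also show that no auxiliary symbols make transitivity saturable.
\end{abstract}

\section{Introduction}

Saturation by ordered resolution can turn a set of axioms into a decision
procedure for its ground consequences~\cite{BG}. In the version of Chevalier and
Kourjieh~\cite{CK}, saturation also produces a finite rewriting system $\R$ on
atoms. Every ground consequence $C$ then has a proof that uses only atoms
reachable by $\R$ from the atoms of $C$.

When saturation diverges, one tries another ordering, other axioms, or new
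symbols that name intermediate results. New symbols do sometimes help
(Example~\ref{ex:aux}). We therefore ask for which theories \emph{some} attempt
of this kind succeeds, and we call these theories \emph{saturable}. Throughout,
queries are ground clauses whose arguments are free constants.

The answer comes from a feature specific to atom rewriting: each atom of a local
proof descends from a \emph{single} atom of the query. A model of the local
instances is thus a colouring of the literals of the query with finitely many
colours. This places every saturable theory in guarded monotone SNP (GMSNP), a
logic studied in constraint satisfaction and database theory. The converse is
harder, because a saturated set must also be local on queries that mention its
auxiliary symbols, and must assign truth values to tuples that no query mentions.

Our main result (Theorem~\ref{th:main}) concerns a finite function-free Horn
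theory $T$, all of whose predicates may be queried, and in which each head has
either no repeated variable or only one variable. For such a theory,
saturability, definability in GMSNP, and the existence of an equivalent Datalog
program whose recursive rules are frontier-guarded are all equivalent.
Auxiliary function symbols are never needed. The equivalence of the last two
conditions holds for arbitrary heads; it is a theorem on eliminating disjunction
from guarded programs. Theorem~\ref{th:counter} shows that definability in GMSNP
does not imply saturability for non-Horn theories with a hidden predicate.

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} states the problem and Section~\ref{sec:known} recalls
the results we start from. Section~\ref{sec:colour} derives colourings from
locality. Section~\ref{sec:guarded} derives guarded programs from colourings,
and Section~\ref{sec:horn} derives saturated sets from them.
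Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:comp}
discusses related work.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

\paragraph{Syntax.}
We work in first-order logic without equality. A clause is written
$\Gamma\to\Delta$. It is \emph{Horn} if $\Delta$ has at most one atom, its
\emph{head}, and \emph{function-free} if all arguments of its atoms are
variables. We fix a finite nonempty set $\tau$ of predicates, with arities
between $1$ and $r$. We also fix an infinite set of \emph{free constants}, which
occur in no theory and in no rewriting system.

\paragraph{Diagrams.}
A \emph{diagram} is a finite set $D$ of $\tau$-literals whose arguments are free
constants, and $D^+$ is its set of positive literals. For a set $T$ of clauses,
possibly with symbols outside $\tau$, let
\[
\Sat(T)=\{D \mid D \text{ is a diagram and } T\cup D \text{ is satisfiable}\}.
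\]
A $\tau$-clause $C$ on free constants is entailed by $T$ iff
$\neg C\notin\Sat(T)$. A \emph{homomorphism} from one set of literals to another
is a map on constants that sends the first set into the second. If $D$ has a
homomorphism to a member of $\Sat(T)$, then $D\in\Sat(T)$. If $T$ is Horn, then
$D\in\Sat(T)$ iff $T\cup D^+$ is satisfiable and entails no atom negated in $D$.

\paragraph{Orderings and rewriting.}
As in~\cite{CK}, an \emph{atom ordering} is a well-founded strict order, stable
under substitution, in which $A\prec B$ implies that every variable of $A$ occurs
in $B$. A \emph{rewriting system} $\R$ is a finite set of rules $A\to B$ with
$A\succeq B$. Rules apply to whole atoms. A set of atoms is \emph{closed} if it
is closed under rewriting, and $C\dn$ is the least closed set containing the
atoms of $C$. This set is finite for ground $C$~\cite[Lemma~2]{CK}.

The system $\R(S)$ consists of the rules $A\to B$ such that $A\succeq B$ and $A$,
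$B$ occur in a common clause of $S$. For a set $X$ of ground atoms, $S[X]$ is the
set of ground instances of clauses of $S$ with all their atoms in $X$.

\begin{definition}[Locality]
A set $S$ of clauses is \emph{$\R$-local} if $S\models C$ implies
$S[C\dn]\models C$ for every ground clause $C$.
\end{definition}

\subsection{Saturation}

A resolution inference is \emph{a priori ordered} if the resolved atoms are
maximal in their premises before unification.

\begin{definition}[Saturated set]\label{def:sat}
A finite set $S$ of clauses, closed under factoring, is \emph{$\R$-saturated} if:
\begin{enumerate}
\item $S[C\dn]\models C$ for each ground instance $C$ of the conclusion of an a
priori ordered inference from $S$;
\item $\R(S)\subseteq\R$;
\item $\R(\{C_1\mu,C_2\mu\})\subseteq\R$ for each such inference, with premises
$C_1,C_2$ and most general unifier $\mu$, whose resolved atom is not strictly
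maximal in $C_1\mu$ or not maximal in $C_2\mu$.
\end{enumerate}
\end{definition}

This is the definition of~\cite{CK} with two points made precise. We require
closure under factoring, which their locality proof uses. We also test redundancy
on the conclusion only, as their procedure does, since a premise always has a
local proof from itself.

\begin{definition}[Saturable theory]
A set $T$ of clauses is \emph{saturable} if $\Sat(T)=\Sat(S)$ for some finite set
$S$ that is $\R$-saturated for some atom ordering and some $\R$. Both $S$ and
$\R$ may use arbitrary additional predicate and function symbols.
\end{definition}

When $T$ consists of function-free $\tau$-clauses, $\Sat(T)=\Sat(S)$ says that
$S$ is a \emph{conservative extension} of $T$: it entails $T$, and every
function-free $\tau$-clause that it entails follows from $T$.

\section{Known results on locality and guardedness}\label{sec:known}

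\subsection{Chevalier and Kourjieh's result}

McAllester~\cite{McA} bounds proofs by the subterms of the query, and Basin and
Ganzinger~\cite{BG} bound them by a term ordering. The analogous result for atom
rewriting is part (a) below~\cite[Proposition~2]{CK}. We include a proof that
matches Definition~\ref{def:sat}, and the easy converse.

\begin{lemma}\label{lem:local}
(a) Every $\R$-saturated set is $\R$-local. (b) Every finite $\R$-local set
becomes $\R'$-saturated, for some $\R'\supseteq\R$, after adding finitely many
tautologies and factors.
\end{lemma}
\begin{proof}
(a) Suppose an assignment on $C\dn$ satisfies $S[C\dn]$ and falsifies $C$. By
Zorn's lemma, extend it to a maximal assignment that has a closed domain $X$ and
satisfies $S[X]$. It suffices to show that $X$ contains every ground atom.

Otherwise let $A$ be minimal outside $X$, so that $X\cup\{A\}$ is closed. Neither
value of $A$ extends the assignment. Hence $S$ has ground instances $C_1\vee A$
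and $C_2\vee\neg A$, where $C_1$ and $C_2$ are false clauses over $X$. By
factoring, each is an instance of a clause of $S$ in which just one atom is sent
to $A$. That atom is maximal in its clause, since otherwise a rule of $\R(S)$
would put $A$ in $X$. So $C_1\vee C_2$ is an instance of the conclusion of an a
priori ordered inference. It therefore follows from $S[X]$, a contradiction.

(b) Add the tautology $A,B\to A$ for each rule $A\to B$ of $\R$, and close under
factoring. The resulting set $S'$ satisfies $\R\subseteq\R(S')$. Let $\R'$
consist of the finitely many rules required by conditions 2 and 3. Condition 1
holds by locality.\qed
\end{proof}

On the set $S'$ of part (b), the procedure of~\cite{CK} halts without discovering
a clause. So a theory is saturable iff $\Sat(T)=\Sat(S)$ for some finite local
$S$, and the procedure then succeeds on a suitable input.

\subsection{Guarded monotone SNP}

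A function-free clause is \emph{frontier-guarded} if, for each atom of its
succedent, the variables of that atom (if any) occur together in one antecedent
atom. A \emph{GMSNP sentence}~\cite{BCLW} is a finite set of frontier-guarded
clauses in which the input predicates occur only in antecedents. It accepts the
finite sets of input facts with which it is satisfiable. We present a diagram as
an input by writing $P^+(\bar a)$ for $P(\bar a)$ and $P^-(\bar a)$ for
$\neg P(\bar a)$.

We mostly use the equivalent description by forbidden patterns~\cite{Mad,BCLW}.
A \emph{colouring problem} has a finite set $\sigma$ of predicates, called
\emph{colours}. Each colour is attached to a signed predicate $P$ or $\neg P$ of
$\tau$ of the same arity. The problem also has finitely many \emph{patterns},
which are finite sets of function-free $\sigma$-atoms.

A \emph{colouring} is a finite set $\A$ of $\sigma$-atoms on free constants.
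Replacing each colour by its signed predicate gives a diagram $D(\A)$, and we say
that $\A$ is a colouring of $D(\A)$. It is \emph{good} if it contains no instance
of a pattern. A class of diagrams is \emph{in GMSNP} iff, for some colouring
problem, it is the class of diagrams that have a good colouring.

Indeed, a colouring problem is expressed by the clauses
\begin{equation}\label{eq:col}
P^\pm(\bar x)\to c_1(\bar x),\dots,c_s(\bar x)
\qquad\text{and}\qquad F\to\emptyset,
\end{equation}
where the $c_i$ are the colours of the signed predicate and $F$ is a pattern.
Conversely, given a sentence, colour a literal by the truth values of all
auxiliary atoms on its arguments. Forbid the sets of coloured literals, up to a
suitable size, that are inconsistent with the sentence. A good colouring then
gives a model in which all remaining auxiliary atoms are false.

\section{Locality and colourings}\label{sec:colour}

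In this section $S$ is finite and $\R$-local, and $k\ge2$ bounds the number of
literals in its clauses.

\begin{definition}[Profiles and patches]
Let $\bar x$ be a tuple of distinct variables, and consider the finitely many
atoms reachable from the $\tau$-atoms with arguments in $\bar x$. The
\emph{profile} of a tuple $\bar a$ in a model of $S$ is the set of literals on
these atoms that are true when $\bar x$ is interpreted as $\bar a$. A
\emph{patch} $\gamma(\bar c)$ is obtained from a profile $\gamma$ by substituting
free constants $\bar c$, not necessarily distinct, for $\bar x$.
\end{definition}

The atoms of $\gamma(\bar c)$ are exactly those reachable from the $\tau$-atoms
on $\bar c$. One inclusion holds because rewriting is stable under substitution.
For the other, choose one variable of $\bar x$ for each constant of $\bar c$.
Thus a patch is an assignment on a closed set. By stability again, the profile of
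$\bar a$ determines the profile of every tuple formed from entries of $\bar a$.

\begin{lemma}[Patching]\label{lem:patch}
A finite family of patches is satisfiable with $S$ if each subfamily of at most
$k$ patches is.
\end{lemma}
\begin{proof}
Since $k\ge 2$, the union $\Lambda$ of the patches is an assignment on a closed
set $X$. The atoms of a clause of $S[X]$ lie in at most $k$ patches, so $\Lambda$
satisfies that clause. Hence $S[X]$ does not entail the clause $\neg\Lambda$, and
by locality neither does $S$.\qed
\end{proof}

\begin{proposition}\label{prop:nec}
If a set $T$ of clauses is saturable, then $\Sat(T)$ is in GMSNP.
\end{proposition}
\begin{proof}
Let $S$ be finite and local with $\Sat(S)=\Sat(T)$. The colours of a signed
predicate $\pm P$ are the profiles on $\bar x$ that contain $\pm P(\bar x)$. The
patterns are the sets of at most $k$ coloured atoms whose patches, with variables
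read as free constants, are unsatisfiable with $S$. A model of $S\cup D$ gives a
good colouring of $D$. The converse is Lemma~\ref{lem:patch}.\qed
\end{proof}

The clauses (\ref{eq:col}) are local for the rules $P^\pm(\bar x)\to c_i(\bar x)$,
since an assignment on a closed set can be extended by making all other atoms
false. The converse of Proposition~\ref{prop:nec} would thus be immediate if
$P^-$ did not have to be the negation of $P^+$.

\begin{corollary}\label{cor:trans}
Let $T$ entail that $P\in\tau$ is transitive. Suppose that some model of $T$ has
elements $a_0,a_1,\dots$ with $\neg P(a_j,a_i)$ for all $i<j$, and with either
(i) $P(a_i,a_j)$ for all $i<j$, or (ii) $P(a_i,a_i)$ for all $i$. Then $T$ is not
saturable. This applies to the transitivity axiom alone and to the theories of
preorders, strict orders and equivalence relations.
\end{corollary}
\begin{proof}
Let $S$ be finite and local with $\Sat(S)=\Sat(T)$. By compactness, $S$ also has
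a model with such elements. By Ramsey's theorem, we may assume that all pairs
$(a_i,a_j)$ with $i<j$ have one profile $\gamma$. All pairs $(a_i,a_i)$ then have
one profile $\delta$.

In case (i), take the patches $\gamma(c_i,c_{i+1})$ with indices modulo $k+1$.
Any $k$ of them form a path, which can be mapped to $a_0,\dots,a_k$.

In case (ii), take $\delta(c_i,c_{i+1})$ for $0\le i<k$, and $\gamma(c_k,c_0)$.
If the last patch is omitted, map every constant to $a_0$. If
$\delta(c_i,c_{i+1})$ is omitted, map $c_0,\dots,c_i$ to $a_1$ and the other
constants to $a_0$.

In both cases the whole family is satisfiable with $S$ by Lemma~\ref{lem:patch},
although it contradicts transitivity.\qed
\end{proof}

\section{Guarded rewritings}\label{sec:guarded}

In this section and the next, $T$ is a finite set of function-free Horn
$\tau$-clauses.

\begin{definition}[Guarded rewriting]
Take a new \emph{output} predicate $P'$ for each $P\in\tau$. A \emph{guarded
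rewriting} of $T$ is a finite set $\Pi$ of function-free Horn clauses, possibly
with further auxiliary predicates, such that:
\begin{enumerate}
\item predicates of $\tau$ occur only in antecedents, and output predicates only
in heads;
\item every clause with an auxiliary head is frontier-guarded;
\item for every positive diagram $D$, the set $T\cup D$ is satisfiable iff
$\Pi\cup D$ is, and $T\cup D\models P(\bar a)$ iff $\Pi\cup D\models P'(\bar a)$
for all $P\in\tau$ and free constants $\bar a$.
\end{enumerate}
\end{definition}

A guarded rewriting may thus build an unguarded tuple only in the last step of a
derivation.

\begin{proposition}\label{prop:easy}
If $T$ has a guarded rewriting, then $\Sat(T)$ is in GMSNP.
\end{proposition}
\begin{proof}
In $\Pi$, write $P^+$ for $P$, and replace each clause $\Gamma\to P'(\bar x)$ by
$\Gamma,P^-(\bar x)\to\emptyset$. This GMSNP sentence accepts $D$ iff $T\cup D^+$
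is satisfiable and entails no atom negated in $D$.\qed
\end{proof}

For the converse, fix a colouring problem that defines $\Sat(T)$. Let $m\ge1$
bound the number of variables of a pattern, and let $\ell$ bound its number of
atoms.

\begin{definition}[Types]
For $0\le j\le r$, let $\Q_j$ be the finite set of formulas
$\exists y_1\dots y_m\,\varphi$, where $\varphi$ is a conjunction of distinct
$\sigma$-atoms on $x_1,\dots,x_j,y_1,\dots,y_m$. The \emph{type}
$\tp_\A(\bar a)$ of a $j$-tuple is the set of formulas of $\Q_j$ that it
satisfies in the colouring $\A$.
\end{definition}

Let $H$ be a set of atoms with a chosen tuple of at most $r$ distinct constants,
its \emph{root}. We write $H(\bar a)$ for the result of replacing the root by
$\bar a$ and all other constants by new ones, which we call \emph{private}. To
\emph{hang} $H$ at $\bar a$ is to add $H(\bar a)$.

\begin{lemma}[Gluing]\label{lem:glue}
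Let $\A$ be a good colouring, and let $\B$ be a colouring with root $\bar b$ such
that $\tp_\B(\bar b)\subseteq\tp_\A(\bar a)$. Then $\A\cup\B(\bar a)$ is good,
and every tuple without private constants has the same type in it as in $\A$.
\end{lemma}
\begin{proof}
Take a set of atoms of $\A\cup\B(\bar a)$ with at most $m$ private constants.
Choose preimages in $\B$ of those atoms that lie in $\B(\bar a)$. The preimages
describe a formula of $\tp_\B(\bar b)$, which is therefore true of $\bar a$ in
$\A$. Replacing the private constants by witnesses for this formula moves the
whole set into $\A$ and fixes all other constants. Apply this to an instance of a
pattern, or to the atoms that witness a formula of $\Q_j$.\qed
\end{proof}

Since types are preserved, the lemma can be applied repeatedly.

A \emph{gadget} is a positive diagram with a root. Two gadgets $H,H'$ with roots
of the same length are \emph{equivalent} if, for all $D$ and $\bar a$, we have
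$D\cup H(\bar a)\in\Sat(T)$ iff $D\cup H'(\bar a)\in\Sat(T)$.

\begin{lemma}\label{lem:index}
There are finitely many equivalence classes of gadgets.
\end{lemma}
\begin{proof}
Associate with a gadget the set of types that its root has in its good
colourings. Suppose that $H$ and $H'$ have the same set. A good colouring $\A$ of
$D\cup H(\bar a)$ pulls back to a good colouring of $H$ whose root type is
contained in $\tp_\A(\bar a)$. Take a colouring of $H'$ with that root type and
hang it at $\bar a$. By Lemma~\ref{lem:glue}, $D\cup H'(\bar a)\in\Sat(T)$. By
symmetry, $H$ and $H'$ are equivalent.\qed
\end{proof}

\begin{proposition}\label{prop:guarded}
If $\Sat(T)$ is in GMSNP, then $T$ has a guarded rewriting.
\end{proposition}
\begin{proof}
Let $p\ge1$ bound the number of antecedent atoms in a clause of $T$. Put
$N=\ell|\sigma|+1$ and $w=r(pN+1)$. For each class $\beta$ of gadgets, choose a
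representative $H_\beta$ and a new predicate $W_\beta$.

Let $\Gamma$ be a set of $\tau$-atoms and $W$-atoms on the variables
$x_1,\dots,x_w$. Obtain $\Gamma^*$ by reading the variables as constants and
replacing each $W_\beta(\bar y)$ by $H_\beta(\bar y)$. For all such $\Gamma$, and
all tuples $\bar x$ of these variables, $\Pi$ contains:
\begin{enumerate}
\item[(a)] $\Gamma\to W_\beta(\bar x)$, if $\bar x$ lists the distinct variables
of a $\tau$-atom of $\Gamma$, and $\Gamma^*$ with root $\bar x$ belongs to
$\beta$;
\item[(b)] $\Gamma\to P'(\bar x)$, if $T\cup\Gamma^*\models P(\bar x)$;
\item[(c)] $\Gamma\to\emptyset$, if $T\cup\Gamma^*$ is unsatisfiable.
\end{enumerate}
This set is finite and has the required form. Fix a positive diagram $D$.

\paragraph{\textbf{Claim 1.}}
If the clauses (a) derive $W_\beta(\bar a)$ from $D$, and
$D\subseteq D'\in\Sat(T)$, then $D'\cup H_\beta(\bar a)\in\Sat(T)$.

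\smallskip\noindent\emph{Proof of the claim.}
We use induction on the derivation. Let its last step be the instance
$\Gamma\mu\to W_\beta(\bar a)$. Adding the gadgets for the $W$-atoms of
$\Gamma\mu$ one at a time gives $D'\cup(\Gamma\mu)^*\in\Sat(T)$. The diagram
$D'\cup\Gamma^*(\bar a)$ maps homomorphically to this one, and $\Gamma^*$ is
equivalent to $H_\beta$.\hfill$\diamond$

\smallskip
By Claim 1, if a clause (c) applies, then $D\notin\Sat(T)$. Likewise, if a clause
(b) derives $P'(\bar a)$, then $D\cup\{\neg P(\bar a)\}\notin\Sat(T)$. So $\Pi$
is sound.

For completeness, assume that no clause (c) applies. Let $V$ be any finite
nonempty set of free constants that contains those of $D$. Private constants are
taken outside $V$. For each set of constants that is the set of arguments of an
atom of $D$, choose a tuple $e$ listing it without repetition. Let $K_e$ consist
of the atoms of $D$ with this set of arguments, together with $H_\beta(e)$ for
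each derived atom $W_\beta(e)$. For a set $J$ of chosen tuples, let
$K_J=\bigcup_{e\in J}K_e$.

If $|J|\le pN$, then $K_J$ is, up to renaming, $\Gamma^*$ for a set $\Gamma$ with
at most $w-r$ variables. The three kinds of clauses give three facts about such
a $J$.
\begin{enumerate}
\item[(F1)] $K_J\in\Sat(T)$.
\item[(F2)] If $T\cup K_J\models P(\bar a)$ with $\bar a$ in $V$, then
$\Pi\cup D\models P'(\bar a)$.
\item[(F3)] Let $e\in J$, and take $e$ as the root of $K_J$. If $f$ is a
homomorphism from $K_e$ to $D'\in\Sat(T)$, then $D'\cup K_J(fe)\in\Sat(T)$.
\end{enumerate}
To see (F3), let $\beta$ be the class of $K_J$ with root $e$. A clause (a)
derives $W_\beta(e)$, so $H_\beta(e)\subseteq K_e$. Hence $D'\cup H_\beta(fe)$
maps homomorphically to $D'$, and $H_\beta$ may be replaced by $K_J$.

\paragraph{\textbf{Claim 2.}}
If $|J|\le pN$ and $T\cup K_J\models P(\bar a)$ with $\bar a$ in $V$, then
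$T\cup K_{J'}\models P(\bar a)$ for some $J'\subseteq J$ with $|J'|\le N$.

\smallskip\noindent\emph{Proof of the claim.}
Suppose that $J$ is minimal with $T\cup K_J\models P(\bar a)$, and that $|J|>N$.
For $i\in J$, write $K^i=K_{J\setminus\{i\}}$. We count the entries of $\bar a$
among the constants of $K_J$ and of every $K^i$. By minimality, each
$K^i\cup\{\neg P(\bar a)\}$ has a good colouring. We shall make these colourings
agree well enough to combine them.

A \emph{picture} is a positive diagram $Y$ (possibly with isolated constants), a
homomorphism $\pi:Y\to K_J$, and a family of \emph{marked copies}. A marked copy
is a homomorphism $f:K^i\to Y$, for some $i\in J$, such that $\pi f$ is the
inclusion and
\begin{equation}\label{eq:pic}
Y\cup\{\neg P(f\bar a)\}\in\Sat(T).
\end{equation}
The initial picture is the disjoint union of the $K^i$, each of them marked. To
check (\ref{eq:pic}) for the copy $f$ of $K^i$, choose $e\in J\setminus\{i\}$.
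The other copies map into $K_J(fe)$, so (F3) applies.

We now treat the tuples $e\in J$ one after another. Given a picture $Y$, let
$\Sigma$ be the set of tuples $fe$, where $f$ is a marked copy of some $K^i$ with
$i\ne e$. A \emph{line} is a word $\lambda$ of length $h$ over $\Sigma\cup\{*\}$
with at least one $*$. For $u\in\Sigma$, the word $\lambda(u)$ is obtained by
replacing each $*$ by $u$. By the Hales--Jewett theorem~\cite{HJ}, we can choose
$h$ so that every map from $\Sigma^h$ to the finite set of types is constant on
$\{\lambda(u)\mid u\in\Sigma\}$ for some line $\lambda$.

For each line $\lambda$, define a renaming $\rho_\lambda$ of the constants $y$
of $Y$.
\begin{itemize}
\item If $\pi y$ is the $s$-th entry of $e$, then $\rho_\lambda y$ is a sequence
of length $h$. Its $t$-th term is $y$ if $\lambda_t=*$, and is the $s$-th entry
of the tuple $\lambda_t$ otherwise.
\item If $\pi y$ is not in $e$, then $\rho_\lambda y$ is a new constant
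$(\lambda,y)$.
\end{itemize}
The next picture is $Y'=\bigcup_\lambda\rho_\lambda Y$. Its marked copies are the
maps $\rho_\lambda f$. Its projection sends $\rho_\lambda y$ to $\pi y$, which is
well defined because all terms of a sequence have the same image under $\pi$. For
$u\in\Sigma$, the tuple $\rho_\lambda u$ depends only on the word $\lambda(u)$.
So, however types are assigned to the tuples of $Y'$, there is a line $\lambda$
for which all $\rho_\lambda u$ with $u\in\Sigma$ have the same type.

We check (\ref{eq:pic}) for $\rho_\lambda f$. Choose $t$ with $\lambda_t=*$, and
define a map $g$ on the constants of $Y'$. It sends each sequence to its $t$-th
term. It sends $(\lambda',y)$ to $y$ if $\lambda'_t=*$, and to the copy of
$\pi y$ in $K_J(u)$ if $\lambda'_t=u$. In the first case $g\rho_{\lambda'}$ is
the identity of $Y$. In the second it is $\pi$ followed by the map
$K_J\to K_J(u)$. Hence $g$ is a homomorphism
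\[
Y'\cup\{\neg P(\rho_\lambda f\bar a)\}\ \longrightarrow\
Y\cup\{\neg P(f\bar a)\}\cup\bigcup_{u\in\Sigma}K_J(u),
\]
and the right-hand side is in $\Sat(T)$ by (\ref{eq:pic}) and (F3).

Take the last picture and add the literals $\neg P(f\bar a)$ for all its marked
copies. Because $T$ is Horn, (\ref{eq:pic}) shows that the result is in
$\Sat(T)$. Let $\A$ be a good colouring of it. Go through the steps in reverse
order, choosing each time a line on which the type in $\A$ is constant. This
selects a copy of the initial picture. We obtain marked copies $f_i$ of $K^i$ and
types $\theta_e$ such that
\[
\tp_\A(f_ie)=\theta_e\qquad\text{for all distinct } i,e\in J.
\]
Since $|J|>\ell|\sigma|$, there are a colour $c$ of $\neg P$ and a set
$I\subseteq J$ with $|I|>\ell$ such that $c(f_i\bar a)\in\A$ for all $i\in I$.

For each $e\in J$, choose some $i\neq e$ and pull $\A$ back along $f_i$ to a
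colouring $\B_e$ of $K_e$. Then $\tp_{\B_e}(e)\subseteq\theta_e$. The set
$\{c(\bar a)\}\cup\bigcup_{e\in J}\B_e$ colours the diagram
$K_J\cup\{\neg P(\bar a)\}$, which is not in $\Sat(T)$. So it contains an
instance of a pattern. That instance has at most $\ell$ atoms, and therefore lies
in $\{c(\bar a)\}\cup\bigcup_{e\ne i}\B_e$ for some $i\in I$. Applying $f_i$ to
the constants of $V$ maps this set homomorphically into
$\A\cup\bigcup_{e\ne i}\B_e(f_ie)$. The latter is good by Lemma~\ref{lem:glue}, a
contradiction.\hfill$\diamond$

\smallskip
Let $M$ be the set of $\tau$-atoms on $V$ that follow from $T\cup K_J$ for some
$J$ with $|J|\le N$. Then $D\subseteq M$. Suppose that an instance on $V$ of a
clause of $T$ has its antecedent in $M$. This antecedent follows from $T\cup K_J$
for a single $J$ with $|J|\le pN$. By (F1) the clause has a head, and by Claim 2
the head is in $M$. So $M$ is a model of $T\cup D$. In particular it contains
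every atom $P(\bar a)$ on $V$ that $T\cup D$ entails, and (F2) gives
$\Pi\cup D\models P'(\bar a)$.\qed
\end{proof}

\section{Saturation of Horn theories}\label{sec:horn}

\begin{definition}[Plain theory]
The Horn theory $T$ is \emph{plain} if each of its heads has either no repeated
variable or only one variable.
\end{definition}

Thus $P(x,y,z)$ and $P(x,x,x)$ are allowed as heads, and $P(x,x,y)$ is not. Every
theory is plain when $r\le2$. Assume that $T$ is plain, and keep the colouring
problem and the types of Section~\ref{sec:guarded}. We shall name the formulas of
$\Q_j$ by new predicates and define each $P\in\tau$ from them.

A colouring $\A$ is \emph{padded} if it is good and nonempty, and $D(\A)$
contains one of the literals $\pm P(a,\dots,a)$ for each $P\in\tau$ and each
constant $a$ of $\A$. A formula of $\Q_j$ is \emph{padded} if it contains a
colour of $\pm P(y,\dots,y)$ for each $P\in\tau$ and each quantified variable $y$
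that occurs in its atoms. In a padded colouring, every formula of $\Q_j$ is
equivalent to the disjunction of the padded formulas that extend it. Types are
therefore determined by their padded formulas.

Let $G_P$ be the set of types $\tp_\B(\bar b)$ such that $\B$ is padded, $\bar b$
is a tuple of \emph{distinct} constants of $\B$, and
$T\cup D(\B)^+\models P(\bar b)$. Take a $j$-ary predicate $Z_q$ for each padded
$q\in\Q_j$. For a padded $\A$, let $\A^\sharp$ be the structure on the constants
of $\A$ in which
\[
Z_q(\bar a)\text{ holds iff }q\in\tp_\A(\bar a),\qquad
P(\bar a)\text{ holds iff }\tp_\A(\bar a)\in G_P .
\]

\begin{lemma}\label{lem:model}
If $\A$ is padded, then $\A^\sharp$ is a model of $T\cup D(\A)$.
\end{lemma}
\begin{proof}
For each $P$ and each tuple $\bar a$ of $\A$ whose type is in $G_P$, hang at
$\bar a$ a colouring $\B$ that witnesses this. By Lemma~\ref{lem:glue}, the
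result $\A'$ is padded and the tuples of $\A$ keep their types. Since
$D(\A')\in\Sat(T)$, the set $T\cup D(\A')^+$ has a least model $M$ on the
constants of $\A'$, and $M$ satisfies $D(\A')$. It suffices to show that $M$ and
$\A^\sharp$ agree on the $\tau$-atoms over the constants of $\A$. Those that are
true in $\A^\sharp$ are in $M$ by construction.

For the converse, let $\A''$ have the constants $(a,i)$, for $a$ in $\A'$ and
$1\le i\le r$, and all the atoms that project into $\A'$. It is padded, and every
tuple has the type of its projection. We show by induction on derivations that
every lift of an atom of $M$ follows from $T\cup D(\A'')^+$.
\begin{itemize}
\item For atoms of $D(\A')^+$ this holds by the definition of $\A''$.
\item Suppose the last clause used has no repeated variable in its head. Lift the
values of the head variables as prescribed, and the other values arbitrarily. The
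induction hypothesis applies to the lifted antecedent.
\item Otherwise the atom is $P(a,\dots,a)$. As $\A'$ is padded and $M$ satisfies
$D(\A')$, this atom is already in $D(\A')^+$.
\end{itemize}
An atom $P(a_1,\dots,a_j)$ of $M$ has the lift $P((a_1,1),\dots,(a_j,j))$, whose
arguments are distinct. So the type of $(a_1,\dots,a_j)$ is in $G_P$.\qed
\end{proof}

\begin{proposition}\label{prop:suff}
If $T$ is plain and $\Sat(T)$ is in GMSNP, then $\Sat(T)=\Sat(S)$ for a finite
function-free set $S$ that is $\R$-local for a function-free $\R$.
\end{proposition}
\begin{proof}
Choose $n$ greater than $|\Q_0|+\dots+|\Q_r|$, and greater than the number of
atoms of every pattern and of every formula in $\Q_0\cup\dots\cup\Q_r$. Let $S$
consist of all function-free clauses over $\tau$ and the $Z_q$ that have at most
$n$ literals and are true in every $\A^\sharp$. Up to renaming, $S$ is finite.
Let $\R$ consist of all rules of the forms
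\[
P(\bar x)\to Z_q(\bar x),\qquad
Z_q(x_1,\dots,x_j)\to Z_{q'}(x_i)\ \ (j\ge2),\qquad
Z_q(x)\to Z_{q'} ,
\]
where $q'\in\Q_1$ in the second form and $q'\in\Q_0$ in the third. The transitive
closure of rewriting by $\R$ is an atom ordering.

Call a set of ground literals \emph{realized} if it becomes true in some
$\A^\sharp$ under some map on its argument terms. As $S$ is function-free, a
realized set is satisfiable with $S$, and we may treat argument terms as
constants.

\paragraph{\textbf{Claim.}}
Let $\Lambda$ be an assignment on a finite closed set $X$, written as a set of
literals. If $\Lambda$ satisfies $S[X]$, then $\Lambda$ is realized.

\smallskip\noindent\emph{Proof of the claim.}
Every subset of $\Lambda$ with at most $n$ literals is realized. Otherwise its
negation, with terms replaced by variables, would be a clause of $S$ with a false
instance in $S[X]$.

This settles the case where all atoms of $X$ are nullary. In the remaining case,
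$X$ contains all nullary $Z$-atoms. Call a term \emph{full} if $X$ contains all
unary $Z$-atoms on it. Since $X$ is closed, the other terms occur only in unary
$Z$-atoms. Let $\Lambda'$ consist of the literals of $\Lambda$ all of whose
arguments are full, including the nullary literals.

Form a colouring $\A$ as follows. For each positive literal $Z_q(\bar a)$ of
$\Lambda'$, take the atoms of $q(\bar a)$, with private constants for the
quantified variables. We check that $\A$ is padded and that $\Lambda'$ holds in
$\A^\sharp$.
\begin{itemize}
\item An instance of a pattern in $\A$ would come from fewer than $n$ positive
literals. These are realized in some $\B^\sharp$, and the instance would map into
the good colouring $\B$. So $\A$ is good.
\item The nullary literals are realized, so $\A$ is nonempty. The unary
$Z$-literals on a full term are realized, so that term has the atoms required for
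padding. Private constants have them because the formulas $q$ are padded.
\item Suppose $\neg Z_q(\bar a)\in\Lambda'$ and $q(\bar a)$ holds in $\A$. The
witnessing atoms come from fewer than $n$ positive literals. These literals and
$\neg Z_q(\bar a)$ could not be realized together. So all $Z$-literals of
$\Lambda'$ hold in $\A^\sharp$.
\item If $\pm P(\bar a)\in\Lambda'$, then $\Lambda'$ assigns every $Z_q(\bar a)$.
Together these are at most $n$ literals, so they are realized. Hence the sign is
positive iff $\tp_\A(\bar a)\in G_P$.
\end{itemize}
For each term $t$ that is not full, the literals on $t$ together with the nullary
literals are realized in some $\A_t^\sharp$. The empty tuple has the same type in
$\A$ and in every $\A_t$. By Lemma~\ref{lem:glue} with an empty root, the
disjoint union of these colourings is padded and preserves the types in each of
them. It realizes $\Lambda$.\hfill$\diamond$

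\smallskip
Applying the claim to $X=C\dn$ shows that $S$ is $\R$-local.

If $D\in\Sat(S)$, the claim realizes $D$ in some $\A^\sharp$, which is a model of
$T$ by Lemma~\ref{lem:model}. Conversely, let $D\in\Sat(T)$. Add to $D$ the
literals $\pm P(a,\dots,a)$ that hold in a model of $T\cup D$, for each constant
$a$ of $D$ and for one further constant. A good colouring $\A$ of the result is
padded, and $\A^\sharp$ is a model of $S\cup D$.\qed
\end{proof}

Lemma~\ref{lem:local} and Propositions~\ref{prop:nec} to~\ref{prop:suff} together
give the main result.

\begin{theorem}\label{th:main}
Let $T$ be a finite set of function-free Horn $\tau$-clauses in which each head
has either no repeated variable or only one variable. The following are
equivalent:
\begin{enumerate}
\item $T$ is saturable;
\item $T$ has a finite function-free saturated conservative extension;
\item $\Sat(T)$ is in GMSNP;
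\item $T$ has a guarded rewriting.
\end{enumerate}
Without the condition on heads, we still have
$1\Rightarrow3\Leftrightarrow4$.
\end{theorem}

\begin{example}\label{ex:aux}
Let $T$ consist of $P(x,y),E(y,z)\to P(x,z)$ and $P(x,y),P(x',y')\to P(x,y')$.
Neither clause is frontier-guarded. However, $T$ has the guarded rewriting
\[
\begin{array}{ll}
P(x,y)\to W(y), & \quad W(y),E(y,z)\to W(z),\\
P(x,y),W(z)\to P'(x,z), & \quad E(x,y)\to E'(x,y),
\end{array}
\]
so it is saturable. A new symbol is necessary. Without one, a profile consists of
$\tau$-literals on variables. Take patches on $(a,c_0)$, on $(a,c_k)$ and on each
$(c_i,c_{i+1})$ with $i<k$, in which the only true atoms are $P(a,c_0)$ and the
$E(c_i,c_{i+1})$. Every proper subfamily is satisfiable with $T$ and the whole
family is not, contrary to Lemma~\ref{lem:patch}.
\end{example}

\section{A non-Horn counterexample}\label{sec:counter}

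Let $\tau=\{E,Q,P\}$, and let $T_0$ consist of the following clauses. The
predicate $O$ is hidden, that is, it is not in $\tau$.
\begin{enumerate}
\item[(C1)] $E(x,y)\to E(y,x)$
\item[(C2)] $P(x,y,u)\to O(x,y)$
\item[(C3)] $O(x,y),O(y,x)\to\emptyset$
\item[(C4)] $E(x,y),E(y,z),E(x,z),O(x,z)\to O(x,y),O(y,z)$
\item[(C5)] $E(x,y),Q(x,u)\to Q(y,u),P(x,y,u),P(y,x,u)$
\end{enumerate}
By (C3) and (C4), $O$ is a strict weak order on every $E$-clique. By (C5), an
element $u$ that distinguishes two $E$-neighbours also reveals their order.

\begin{proposition}\label{prop:in}
$\Sat(T_0)$ is in GMSNP.
\end{proposition}
\begin{proof}
Treat $E,Q,P,O$ as auxiliary predicates. Take the clauses
$U^+(\bar x)\to U(\bar x)$ and $U^-(\bar x),U(\bar x)\to\emptyset$ for
$U\in\tau$, and the clauses (C1)--(C4). Add two copies of (C5), one with
$P^-(x,y,u)$ and one with $P^-(y,x,u)$ added to the antecedent. This is a GMSNP
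sentence, and it accepts every member of $\Sat(T_0)$.

Conversely, take a finite model of this sentence with input $D$, and order its
elements linearly. Add $O(a,b)$ whenever $E(a,b)$ holds, $a<b$, and $O$ relates
$a$ and $b$ in neither direction. This preserves (C3). Clause (C4) is trivial
when two of its three elements coincide. On three distinct $E$-neighbours we have
refined a strict weak order to a linear order, so (C4) holds there too.

Now let $P(a,b,u)$ hold iff $O(a,b)$ holds and $\neg P(a,b,u)\notin D$. This only
enlarges $P$, and it respects $D$ and (C2). Consider an instance of (C5) on
$a,b,u$. If $a=b$, it is a tautology. If $D$ negates $P(a,b,u)$ or $P(b,a,u)$, it
held in the original model and still holds. Otherwise it holds because $O$
relates any two distinct $E$-neighbours. So $D\in\Sat(T_0)$.\qed
\end{proof}

\begin{proposition}\label{prop:out}
$T_0$ is not saturable.
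\end{proposition}
\begin{proof}
Suppose that $S$ is finite and local with $\Sat(S)=\Sat(T_0)$, and let $k$ be as
in Section~\ref{sec:colour}. Let $s$ be the number of profiles of triples. By
Ramsey's theorem, choose $t$ such that every colouring of the pairs of a
$t$-element set with $2s$ colours has a homogeneous subset of size $k+1$. Put
$L=k+1$ and $n=tL+1$.

The structure on elements $a_i,u_i$ ($i\in\mathbb N$) whose only true atoms are
the $E(a_i,a_i)$ and $Q(a_i,u_i)$ is a model of $T_0$. By compactness, some model
of $S$ has elements with the same $\tau$-literals. By Ramsey's theorem, we may
assume that all triples $(a_i,a_j,u_i)$ with $i<j$ have one profile $\gamma$. All
pairs $(a_i,a_i)$ then have one profile $\delta$, and $\delta$ contains
$E(x_1,x_2)$.

\paragraph{\textbf{Claim.}}
Some model of $S$ has elements $b_1,\dots,b_t$ such that every pair $(b_i,b_j)$
has profile $\delta$, and the sets $\{u\mid Q(b_i,u)\}$ are pairwise different.

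\smallskip\noindent\emph{Proof of the claim.}
Take a constant $c_v$ for each $v\in\{1,\dots,n\}^L$. Write $v\ll v'$ if $v$ is
smaller than $v'$ in every coordinate. Consider the patches $\delta(c_v,c_{v'})$,
for $v,v'$ that differ in at most one coordinate, and the patches
$\gamma(c_v,c_{v'},d_{vv'})$, for $v\ll v'$ and new constants $d_{vv'}$.

Given at most $k$ of these patches, there is a coordinate $j$ in which none of
their $\delta$-pairs differ. The map $c_v\mapsto a_{v_j}$,
$d_{vv'}\mapsto u_{v_j}$ satisfies them. By Lemma~\ref{lem:patch}, all the
patches hold in one model of $S$. Write $v\sim v'$ if $c_v$ and $c_{v'}$ are
$Q$-related to the same elements of this model. Then $v\ll v'$ implies
$v\not\sim v'$.

It suffices to find an axis-parallel line that meets at least $t$ classes of
$\sim$. Suppose there is none. Let $X_0$ be the whole grid. Obtain $X_j$ from
$X_{j-1}$ by deleting, on each line in direction $j$, the last remaining point of
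each class. In total at most $Ltn^{L-1}<n^L$ points are deleted, so some $v$ lies
in $X_L$. From any point of $X_j$ we can move strictly upwards in direction $j$
to an equivalent point of $X_{j-1}$. Doing so for $j=L,\dots,1$ gives
$v'\sim v$ with $v\ll v'$, a contradiction.\hfill$\diamond$

\smallskip
Clause (C5) is a $\tau$-clause, so $S$ entails it. For all $i<j$ there is thus an
element $u$ with $P(b_i,b_j,u)$ or $P(b_j,b_i,u)$. Colour $\{i,j\}$ by the
alternative that holds and by the profile of the corresponding triple. Pass to a
homogeneous subset, and reverse its order if necessary. After renumbering, we
have elements $b_0,\dots,b_k$ and $u_{ij}$ such that all triples
$(b_i,b_j,u_{ij})$ with $i<j$ have one profile $\eta$, which contains
$P(x_1,x_2,x_3)$.

Take new constants $c_i,d_i$ with indices modulo $k+1$. Consider all the patches
$\delta(c_i,c_j)$ and $\eta(c_i,c_{i+1},d_i)$. Any $k$ of them omit an
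$\eta$-patch. Cut the cycle there, map the constants $c_i$ in order to
$b_0,\dots,b_k$, and map each $d_i$ that is used to the corresponding
$u_{j,j+1}$. This satisfies the $k$ patches.

By Lemma~\ref{lem:patch}, the atoms $E(c_i,c_j)$ and $P(c_i,c_{i+1},d_i)$ form a
diagram in $\Sat(S)=\Sat(T_0)$. By (C2), $O$ then has a cycle inside an
$E$-clique, which is impossible.\qed
\end{proof}

Propositions~\ref{prop:in} and~\ref{prop:out} give the following.

\begin{theorem}\label{th:counter}
There is a finite function-free non-Horn set $T_0$, with one predicate outside
$\tau$, such that $\Sat(T_0)$ is in GMSNP and $T_0$ is not saturable.
\end{theorem}

\section{Comparison with existing works}\label{sec:comp}

\paragraph{Locality.}
The criteria of~\cite{McA,BG,CK} establish locality of a given presentation, or
of one obtained from it by adding consequences. Ganzinger~\cite{Gan} and
Sofronie-Stokkermans~\cite{SS} relate locality of a presentation to the embedding
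of partial models into total ones. Lemma~\ref{lem:patch} is a form of their idea
for atom rewriting. Theorem~\ref{th:main} ranges over all presentations in all
larger signatures, and we know of no earlier characterization of this kind for
saturation.

Corollary~\ref{cor:trans} separates the methods of~\cite{CK} and~\cite{BG}. With
standard redundancy, the axioms of an equivalence relation are finitely saturated
by ordered resolution~\cite{Saturate}. A bound on terms allows an atom to combine
constants from different atoms of the query, and atom rewriting does not. So the
method of~\cite{CK}, although it admits more orderings, does not subsume the
earlier one, even with auxiliary symbols. The extension to transitivity suggested
in the conclusion of~\cite{CK} needs a different notion of locality.

\paragraph{Guarded logics.}
GMSNP extends the logic MMSNP of Feder and Vardi~\cite{FV}, and corresponds to
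frontier-guarded disjunctive Datalog~\cite{BCLW}. Case (i) of
Corollary~\ref{cor:trans} is close to the proof by Bodirsky, Kn\"auer and Starke
that acyclicity is not in GMSNP~\cite[Example~6]{BKS}.

Naming pieces of forbidden patterns by predicates, as our $Z_q$ do, goes back to
Cherlin, Shelah and Shi~\cite{CSS} and to Hubi\v{c}ka and
Ne\v{s}et\v{r}il~\cite{HN}, and Lemma~\ref{lem:glue} is the standard argument
behind it. In~\cite{BKS,BPR} the technique yields finitely bounded homogeneous
expansions for connected GMSNP. Such an expansion is not enough here. The
structure $(\mathbb Q,<)$ is finitely bounded and homogeneous, yet its theory is
not saturable, and Theorem~\ref{th:counter} shows that saturability can fail
within GMSNP itself.

Rewritability into Datalog has been studied for MMSNP~\cite{FKL} and for guarded
second-order logic~\cite{BKR}. Our program $\Pi$ is in the tradition of the
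canonical programs of~\cite{FV,FKL,BKR}, and the equivalence of gadgets is a
variant of the Myhill--Nerode relation of~\cite{BHM}. The pictures in Claim 2
follow the partite construction of Ne\v{s}et\v{r}il and R\"odl~\cite{NR}.

What Proposition~\ref{prop:guarded} adds is that disjunction can \emph{always} be
removed, while keeping guardedness, once all predicates of a finite Horn theory
may be queried with both signs. This fails for a single Boolean query.
Non-bipartiteness is definable in Datalog and its complement is in MMSNP, but it
has no frontier-guarded Datalog program: a derivation on a sufficiently long odd
cycle would lift to a path.

\section{Conclusion}

A plain finite function-free Horn theory can be saturated with an atom rewriting
system, using any auxiliary symbols, exactly when its recursion can be made
frontier-guarded. The saturated extension that we build is in general not Horn,
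and its ordering is constructed together with it.

Three questions remain open. We do not know whether Proposition~\ref{prop:suff}
holds for heads such as $P(x,x,y)$. We do not know whether
Theorem~\ref{th:counter} holds for a finite theory without a hidden predicate.
Finally, we have not determined whether the conditions of Theorem~\ref{th:main}
are decidable.

\end{document}
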